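\documentclass[12pt]{article}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\alg}{\texttt{alg}}
\newcommand{\TTL}{\textsf{TTL}}
\newcommand{\Opt}{\mathsf{opt}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}_0}
\newcommand{\Cls}{\mathcal{C}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\Dl}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{How Quickly Can a Random Catastrophe Be Avoided?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
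\maketitle

\begin{abstract}
A Las Vegas algorithm with an unknown running time distribution can be simulated, using restarts, in expected time $O(\Opt\log\Opt)$. Here $\Opt$ is the best expected time when the distribution is known. We strengthen this theorem to a characterization, up to constant factors in time, of \emph{all} the guarantees that such a simulation can have. The model is the usual one: runs are independent and take at least one time unit, restarts are free, and only termination is observed.

The criterion is that a time bound is attainable if and only if, for every $V$, every mixture of the distributions that are promised time at most $V$ has $\Opt=O(V)$. For expected time, it determines the best constant to within factors $1/2$ and $4$, and both factors are sharp. A second version handles tail bounds.

As applications, we give an explicit deterministic sequence of restart times that runs longer than $u\cdot\Opt(1+\ln\Opt)$ with probability $\exp(-\Omega(u/\log\log u))$, for all large $u$. This rate is optimal among bounds that hold for all distributions. The classical sequence has rate $u/\log u$. We also show that for log-normal running times with unknown parameters, the optimal worst case expected time is $\Theta(\Opt\sqrt{\log\Opt})$.
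\end{abstract}

\section{Introduction}

Let \alg{} be a Las Vegas algorithm whose running time $X$, possibly infinite, has distribution function $F(t)=\PP[X\le t]$. We want one run of \alg{} to finish, and we may abandon runs and start new ones. If $F$ is known, it is best to give every run the same \emph{time to live} (\TTL{}) \cite{LSZ93}. Up to a factor of two, the optimal expected time $\Opt$ is then the \emph{work}
\[
   w(F)=\min_{t\ge1}\frac{t}{F(t)} .
\]
If $F$ is unknown, expected time $O(\Opt\log\Opt)$ is still possible \cite{LSZ93,AH25}. The following example shows where the extra cost comes from.

\begin{example}
Suppose \alg{} is one of three algorithms. The first stops at time $1$ with probability $1/100$, the second stops at time $10$ with probability $1/10$, and otherwise these two never stop. The third always stops at time $100$. Each has work $100$. Now build a fourth algorithm, which imitates one of the three, chosen uniformly and afresh in each run. Its work is about $270$. So a mixture can be harder than all of its ingredients, even when it is fully known.
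\end{example}

We show that, up to constant factors, this effect accounts for the whole cost of not knowing $F$.

\paragraph{The model.}
We use the model of Ashur and Har-Peled \cite{AH25}. Runs are independent, $X\ge1$, and only the time spent inside \alg{} is charged. The simulator learns nothing about a run except whether it has stopped. In the \emph{stop and restart} model an interrupted run is lost, and in the \emph{pause and resume} model it can be continued. All our upper bounds use only stop and restart. All our lower bounds hold for randomized pause and resume strategies.

\paragraph{Relevant literature.}
Alt et al.\ \cite{AGM96} used restarts to obtain small tail probabilities. Luby, Sinclair and Zuckerman \cite{LSZ93} found a \TTL{} sequence, the \emph{counter search}, with expected time $O(\Opt\log\Opt)$. It is still running at time $s$ with probability $\exp(-\Omega(s/(\Opt\log s)))$. They also proved that the order $\Opt\log\Opt$ cannot be lowered for all distributions at once. Ashur and Har-Peled \cite{AH25} obtained the same expected time with a pause and resume strategy, the \emph{wide search}. They also obtained it with independent random \TTL{}s, conditioned on an event of high probability.

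Other guarantees are possible. Zamir \cite{Zam22} achieved expected time $O(e^{\EE[\ln X]})$. The closest work to ours is by Scaman \cite{Sca23}. His strategy has expected time $O(2^{a+b}\psi(a,b))$ whenever $F(2^a)\ge2^{-b}$, where
\begin{equation}\label{eq:scaman}
   \psi(a,b)=1+\min\{a+b,\ a\log^2a,\ b\log^2b\}.
\end{equation}
The last two terms can be replaced by other functions with summable reciprocals. Streeter, Golovin and Smith \cite{SGS07} studied how to compute or learn a single restart schedule for an ensemble of instances.

\paragraph{Our contribution.}
Each of the universal strategies above comes with its own guarantee. We determine which guarantees are possible, and derive new tight bounds from the answer.
\begin{enumerate}[label=(\Roman*)]
\item \textsf{Expected time.}
Let $B(F)$ be any proposed time bound, on any family of distributions. Let $\kappa$ be the least number such that, for all $V$, every finite mixture of distributions with $B\le V$ has work at most $\kappa V$. The infimum of the constants $c$ for which some strategy guarantees expected time $cB$ lies between $\kappa/2$ and $4\kappa$. Neither factor can be improved (Theorem~\ref{thm:main}). In particular, for every family we replace $\Opt\log\Opt$ by a bound that is tight for that family (Corollary~\ref{cor:family}).

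\item \textsf{Tail bounds.}
A similar criterion decides, up to a constant factor in time, whether a given collection of tail bounds can be met. If it can, a deterministic \TTL{} sequence suffices (Theorem~\ref{thm:deadlines}).

\item \textsf{The optimal tail.}
An explicit sequence with expected time $O(\Opt\log\Opt)$ exceeds $u$ times this bound with probability $\exp(-\Omega(u/\log\log u))$, for large $u$. No better rate holds for all distributions (Theorem~\ref{thm:tail}). The counter search and the wide search can be as slow as $\exp(-\Theta(u/\log u))$.

\item \textsf{Overhead by profile.}
An overhead $\psi(a,b)$ can take the place of \eqref{eq:scaman} exactly when it satisfies a Kraft-type inequality (Theorem~\ref{thm:kraft}). It follows that Scaman's summability condition is necessary, and that the overhead can be made constant along any one prescribed curve $a=g(a+b)$.

\item \textsf{Log-normal running times.}
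For this family, with both parameters unknown, the optimal worst case expected time is $\Theta(\Opt\sqrt{\log\Opt})$ (Theorem~\ref{thm:lognormal}). In the worst case over the family, \eqref{eq:scaman} gives only $O(\Opt\log\Opt)$.
\end{enumerate}
For arbitrary bounds, (I) and (II) assert only that a strategy exists. The strategies in (III)--(V) are explicit.

\section{Mixtures and fronts}

\paragraph*{Settings and basic definitions.}
Write $L(x)=1+\ln x$ and $L_2(x)=L(L(x))$ for $x\ge1$, and let $\NN=\{0,1,2,\ldots\}$. A \emph{distribution} is the distribution function $F$ of a random variable $X\in[1,\infty]$ with $\PP[X<\infty]>0$. The minimum defining $w(F)$ is attained, since $t/F(t)$ is lower semicontinuous and at least $t$. A minimizer $t$ satisfies $1\le t\le w(F)$.

A strategy receives no feedback before it succeeds, so it is determined by what it does when no run ever stops. Formally, a \emph{strategy} is a random family of continuous nondecreasing functions $\lambda_1,\lambda_2,\ldots\ge0$ with $\sum_i\lambda_i(s)\le s$. Here $\lambda_i(s)$ is the time that the $i$th copy of \alg{} has received by time $s$. The running times $X_i\sim F$ of the copies are independent of each other and of the strategy. The simulation ends at the first time $T$ at which $\lambda_i(T)\ge X_i$ for some $i$. Thus
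\begin{equation}\label{eq:survive}
   \PP_F[T>s]=\EE\prod_i\bigl(1-F(\lambda_i(s))\bigr).
\end{equation}
A \TTL{} sequence is the special case in which the copies run one after another. Let $\Opt=\Opt(F)$ be the infimum of $\EE_F[T]$ over all strategies.

\subsection{Mixtures give lower bounds}

\begin{defn}
A \emph{mixture} from a class $\Cls$ of distributions is a finite convex combination of members of $\Cls$. The \emph{mixed work} of $\Cls$ is
\[
   M(\Cls)=\sup\{w(G): G\text{ is a mixture from }\Cls\},\qquad M(\emptyset)=0.
\]
\end{defn}

\begin{lemma}\label{lem:lower}
For every mixture $G=\sum_j\alpha_jF_j$, every strategy, and every $s\ge0$,
\[
   \sum_j\alpha_j\PP_{F_j}[T\le s]\le\frac{s}{w(G)}
   \qquad\text{and}\qquad
   \sum_j\alpha_j\EE_{F_j}[T]\ge\frac{w(G)}2 .
\]
\end{lemma}
\begin{proof}
By the union bound, the first sum is at most $\EE\sum_iG(\lambda_i(s))$. Since $G(t)\le t/w(G)$ for all $t\ge 0$, this is at most $s/w(G)$. The second sum is therefore at least $\int_0^{w(G)}(1-s/w(G))\dd s=w(G)/2$.
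\end{proof}

Repeating the best \TTL{} takes expected time at most $w(F)$. So the lemma includes the known relation $w(F)/2\le\Opt(F)\le w(F)$, see \cite{LSZ93,Sca23}. We state exact bounds in terms of $w$.

\subsection{The cheapest front}

The following is a fractional version of the fronts of \cite{AH25}, with the two axes exchanged.

\begin{defn}
Let $\mu$ be a finite measure on $[1,\infty)$, viewed as a fractional collection of \TTL{}s. Its \emph{front} is the function $N(x)=\mu([x,\infty))$ for $x>0$, with $N(\infty)=0$. The \emph{area} of the front is
\[
   \int_0^\infty N(x)\dd x=\int t\dd\mu(t).
\]
The front \emph{covers} $F$ if $\EE_F[N(X)]=\int F\dd\mu\ge1$. It covers a class if it covers every member.
\end{defn}

Every left-continuous nonincreasing function on $[1,\infty)$ that tends to zero is a front, once it is extended by the value $N(1)$ on $(0,1)$. Sums of fronts are fronts. Note that $N$ covers $F$ whenever $N(t)F(t)\ge1$ for some $t$.

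\begin{example}\label{ex:hyperbola}
Let $N(t)=\ell/t$ on $[1,\ell]$, and zero beyond. This front covers every $F$ with $w(F)\le\ell$, and its area is $\ell L(\ell)$. It is the hyperbola behind the $O(\Opt\log\Opt)$ bound.
\end{example}

\begin{lemma}\label{lem:dual}
Every front covering a class $\Cls$ has area at least $M(\Cls)$. If $M(\Cls)<\infty$, then some front of area $M(\Cls)$ covers $\Cls$.
\end{lemma}
\begin{proof}
A front covering $\Cls$ covers every mixture $G$ from $\Cls$. Hence $1\le\int G\dd\mu\le\int t\dd\mu/w(G)$, which is the first claim.

For the second claim, assume $\Cls\ne\emptyset$ and let $M=M(\Cls)$. Let $P$ be the set of probability measures on the compact space $[1,\infty]$. It is convex and weakly compact. For $\nu\in P$, put
\[
   f(\nu,G)=\int\frac{G(t)}t\dd\nu(t),
\]
where the integrand is $0$ at $t=\infty$. The integrand is bounded and upper semicontinuous, so $f$ is upper semicontinuous in $\nu$. Also, $f$ is affine in each argument.

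Sion's theorem \cite{Sio58} says that $\max\min=\min\max$ for a function on a product of two compact convex sets, if it is upper semicontinuous and concave in the maximized variable, and lower semicontinuous and convex in the other. Apply it to $P$ and the simplex of mixing weights of $F_1,\ldots,F_n\in\Cls$. With $G$ ranging over their mixtures,
\[
   \max_{\nu\in P}\min_jf(\nu,F_j)=\min_G\max_{\nu\in P}f(\nu,G)=\min_G\frac1{w(G)}\ge\frac1M .
\]
So the closed sets $\{\nu\in P:f(\nu,F)\ge1/M\}$, for $F\in\Cls$, have the finite intersection property. By compactness, some $\nu$ lies in all of them. The measure $\mathrm{d}\mu=(M/t)\dd\nu$ on $[1,\infty)$ covers $\Cls$, and has area at most $M$.
\end{proof}

\section{New strategies}

Lemma~\ref{lem:dual} handles one time budget. A simulator does not know the budget, so it has to pass through all of them. We do this in two ways.

\subsection{The drifting random search}

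\begin{defn}
A \emph{bound} is a function $B:\Fam\to(0,\infty)$ on a nonempty family $\Fam$ of distributions. Define
\[
   \rho(B)=\inf_{\text{strategies}}\ \sup_{F\in\Fam}\frac{\EE_F[T]}{B(F)}
   \qquad\text{and}\qquad
   \kappa(B)=\sup_{V>0}\frac{M(\{F\in\Fam:B(F)\le V\})}{V}.
\]
The strategy may depend on $\Fam$ and $B$, but not on $F$. The bound is \emph{attainable} if $\rho(B)<\infty$.
\end{defn}

As in the random search of \cite{AH25}, the \TTL{}s will be sampled, but now their distribution drifts. Around time $s$ we sample from the cheapest front for budget $s/2$. This gives a success rate of about $2/s$. The same rate, and the resulting factor $4$, appear in the rounding for min-sum set cover of Bansal et al.\ \cite{BBFT21}.

\begin{theorem}\label{thm:main}
Every bound $B$ satisfies
\[
   \tfrac12\,\kappa(B)\le\rho(B)\le4\,\kappa(B).
\]
The upper bound holds already for random \TTL{} sequences. Neither $\frac12$ nor $4$ can be improved.
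\end{theorem}
\begin{proof}
Let $G$ be a mixture of distributions with $B\le V$. By Lemma~\ref{lem:lower}, every strategy has $\EE_F[T]/B(F)\ge w(G)/(2V)$ for one of the ingredients $F$. This proves the lower bound.

For the upper bound, assume $\kappa(B)<\infty$, and rescale $B$ so that $\kappa(B)=1$. Then $B(F)\ge w(F)\ge1$ on $\Fam$. Fix $q\in(1,2)$. For each $V\in\{1,q,q^2,\ldots\}$, Lemma~\ref{lem:dual} gives a measure $\mu_V$ of area at most $V$ that covers $\{F:B(F)\le V\}$. Let $V(s)$ be the least of these values that is at least $s/2$.

Sample a Poisson process of points $(s,t)\in(0,\infty)\times[1,\infty)$ with intensity
\[
   \frac{\mu_{V(s)}(\mathrm{d}t)}{V(s)}\dd s .
\]
Call $s$ the \emph{stamp} of the point. The mass of $\mu_V$ is at most its area, so stamps arrive at rate at most $1$. The strategy scans the points in order of their stamps, and for each $(s,t)$ it runs a new copy of \alg{} with \TTL{} $t$.

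Fix $F\in\Fam$, and mark each point with the independent running time of its copy. The stamps of the successful points form a Poisson process of rate $\int F\dd\mu_{V(s)}/V(s)$. For $s\ge2B(F)$ we have $B(F)\le V(s)\le qs/2$, so this rate is at least $2/(qs)$. The first successful stamp $\tau$ therefore satisfies
\[
   \EE[\tau]\le2B(F)+\int_{2B(F)}^\infty\Bigl(\frac{2B(F)}s\Bigr)^{2/q}\dd s=\frac{4B(F)}{2-q}.
\]
The time $T$ is at most the sum of $t$ over the points with $s\le\tau$. Whether a point is included in this sum depends only on the points with smaller stamps. By the Mecke equation \cite[Theorem~4.1]{LP17}, the expectation of such a sum is obtained by integrating the expected summand against the intensity. Hence
\[
   \EE_F[T]\le\int_0^\infty\PP[\tau\ge s]\,\frac{\int t\dd\mu_{V(s)}(t)}{V(s)}\dd s\le\EE[\tau].
\]
Letting $q\to1$ gives $\rho(B)\le4$. The examples showing that the constants are sharp are in Appendix~\ref{app:sharp}.
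\end{proof}

\begin{corollary}\label{cor:family}
For a family $\Fam$ and $\ell\ge1$, let $M_\Fam(\ell)=M(\{F\in\Fam:w(F)\le\ell\})$. Then $M_\Fam(\ell)\le\ell L(\ell)$. For every $\eps>0$, there is a strategy with
\[
   \EE_F[T]\le(4+\eps)\,M_\Fam(w(F))\qquad\text{for all }F\in\Fam.
\]
Conversely, for every $\ell$ and every strategy, the supremum of $\EE_F[T]$ over $F\in\Fam$ with $w(F)\le\ell$ is at least $M_\Fam(\ell)/2$.
\end{corollary}
\begin{proof}
The first claim follows from Example~\ref{ex:hyperbola} and Lemma~\ref{lem:dual}, and the last from Lemma~\ref{lem:lower}. Put $B(F)=M_\Fam(w(F))$. A mixture of $F_1,\ldots,F_n\in\Fam$ has work at most $M_\Fam(\max_jw(F_j))=\max_jB(F_j)$. So $\kappa(B)\le1$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{The block search}

We turn to tail bounds. A \emph{deadline} is a triple $(F,k,W)$ with real $k\ge1$ and $W>0$. A strategy meets it with \emph{slack} $c$ if $\PP_F[T>cW]\le e^{-k}$. A demand for high confidence can be replaced by a harder distribution. Define
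\[
   F^{(k)}=1-(1-F)^{1/k},\qquad\text{so that}\qquad F/k\le F^{(k)}\le F.
\]
For a nonempty set $\Dl$ of deadlines, let
\[
   \Cls_V=\{F^{(k)}:(F,k,W)\in\Dl,\ W\le V\}
   \qquad\text{and}\qquad
   \kappa(\Dl)=\sup_{V>0}\frac{M(\Cls_V)}{V} .
\]
A bound $B$ corresponds to the deadlines $(F,1,B(F))$, and the two definitions of $\kappa$ then agree.

\begin{lemma}\label{lem:round}
For every front $N$ of area $A$, there is a finite list of \TTL{}s $t_i$ with $\sum_it_i\le2A$, such that $\sum_iF(t_i)\ge1$ for every $F$ covered by $N$.
\end{lemma}
\begin{proof}
Let $t_i=\max\{x\ge1:N(x)\ge i/2\}$ for $i=1,\ldots,\lfloor2N(1)\rfloor$. For every $x>0$, exactly $\lfloor2N(x)\rfloor$ of these are at least $x$. Thus $\sum_it_i=\int_0^\infty\lfloor2N(x)\rfloor\dd x\le2A$, and
\[
   \sum_iF(t_i)=\EE_F\lfloor2N(X)\rfloor\ge2\,\EE_F[N(X)]-1\ge1.\qedhere
\]
\end{proof}

We call this list the \emph{block} of $N$. The \emph{block search} runs the blocks for the budgets $1,2,4,\ldots$ in turn. Growing a guessed budget geometrically is standard, see for example \cite{Zam22}.

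\begin{theorem}\label{thm:deadlines}
Let $\Dl$ be a nonempty set of deadlines.
\begin{enumerate}[label=(\Alph*)]
\item If a strategy meets all of $\Dl$ with slack $c$, then $c\ge(1-1/e)\,\kappa(\Dl)$.
\item If $\kappa(\Dl)\le\gamma<\infty$, then a deterministic \TTL{} sequence meets all of $\Dl$ with slack $8\gamma$. It also has $\EE_F[T]\le20\gamma W$ for every $(F,k,W)\in\Dl$.
\end{enumerate}
\end{theorem}
\begin{proof}
(A) Let $(F,k,W)\in\Dl$. By \eqref{eq:survive} and the concavity of $z\mapsto z^{1/k}$,
\[
   \PP_{F^{(k)}}[T>cW]\le\PP_F[T>cW]^{1/k}\le1/e .
\]
So on each member of $\Cls_V$, the strategy finishes by time $cV$ with probability at least $1-1/e$. Lemma~\ref{lem:lower} gives $1-1/e\le cV/w(G)$ for every mixture $G$ from $\Cls_V$.

(B) Multiply every $W$ by $\gamma$, so that we may assume $\gamma=1$. For each $j\in\NN$, take any front of area at most $2^j$ that covers $\Cls_{2^j}$. One exists by Lemma~\ref{lem:dual}. Concatenate the blocks of these fronts. The $j$th block takes time at most $2^{j+1}$.

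Fix $(F,k,W)\in\Dl$. We have $W\ge w(F^{(k)})\ge1$. Let $J=\lceil\log_2W\rceil$. Each block with index $j\ge J$ fails with probability
\[
   \prod_i(1-F(t_i))=\prod_i\bigl(1-F^{(k)}(t_i)\bigr)^k\le\exp\Bigl(-k\sum_iF^{(k)}(t_i)\Bigr)\le e^{-k}.
\]
Blocks $0,\ldots,J$ take total time at most $2^{J+2}\le8W$, which gives the slack. The blocks fail independently, and $k\ge1$. Hence
\[
   \EE_F[T]\le2^{J+2}+\sum_{i\ge1}e^{-i}2^{J+i+1}\le4W\Bigl(2+\frac2{e-2}\Bigr)\le20W.\qedhere
\]
\end{proof}

\section{Beyond $O(\Opt\log\Opt)$}

\subsection{The optimal tail}

Suppose \alg{} stops at time $1$ with probability $1/2$, and otherwise never stops. The counter search and the wide search start only $\Theta(s/\log s)$ copies by time $s$, so their tail here is $\exp(-\Theta(s/\log s))$. The two random searches of \cite{AH25} have tail $\Omega(1/s)$, since their first \TTL{} exceeds $s$ with probability $\Omega(1/s)$. One might hope for a strategy whose tail is always exponential on the scale $\Opt\log\Opt$. This is impossible, but only by a doubly logarithmic factor.

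\begin{theorem}\label{thm:tail}
Write $w=w(F)$.
\begin{enumerate}[label=(\Alph*)]
\item There is an explicit deterministic \TTL{} sequence such that, for all $F$ and all $k\ge1$,
\[
   \EE_F[T]\le140\,wL(w)
   \qquad\text{and}\qquad
   \PP_F\bigl[T>56\,kL_2(k)\cdot wL(w)\bigr]\le e^{-k}.
\]
\item Let $K\ge1$ and $h>0$. If a strategy has $\PP_F[T>hk\cdot wL(w)]\le e^{-k}$ for all $F$ and all $k\in[1,K]$, then $h\ge L_2(K)/8$.
\end{enumerate}
\end{theorem}
\begin{proof}
(A) Let $\Dl$ consist of all the deadlines $(F,k,kL_2(k)\,wL(w))$. The class $\Cls_V$ is empty for $V<1$. For $V\ge1$, consider the front
\[
   N_V(t)=\frac Vt\Bigl(\frac4{L(V)}+\frac3{L(t)L_2(V)}\Bigr)\qquad\text{for }1\le t\le V,
\]
with $N_V(t)=0$ for $t>V$. Its area is $7V$, because
\[
   1+\int_1^V\frac{\mathrm{d}t}t=L(V)\qquad\text{and}\qquad1+\int_1^V\frac{\mathrm{d}t}{tL(t)}=L_2(V).
\]
We claim that $N_V$ covers $\Cls_V$. Suppose $kL_2(k)\,wL(w)\le V$, and let $t\le w\le V$ satisfy $F(t)=t/w$. Then $F^{(k)}(t)\ge t/(kw)$, so it is enough to show $kw\le tN_V(t)$. There are three cases.
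\begin{itemize}
\item If $w\ge V^{1/4}$, then $L(w)\ge L(V)/4$, and so $kw\le4V/L(V)$.
\item If $k\ge V^{1/4}$, then $L_2(V)\le L_2(k)+\ln4\le3L_2(k)$. Since $L(t)\le L(w)$, we get $kw\le3V/(L(t)L_2(V))$.
\item Otherwise, $kw\le\sqrt V\le2V/L(V)$.
\end{itemize}
Hence $\kappa(\Dl)\le7$. Apply Theorem~\ref{thm:deadlines}(B) with $\gamma=7$, using these fronts. The expectation bound is the case $k=1$.

(B) Let $s=4hK$, and let $n(t)$ be the number of copies with $\lambda_i(s)\ge t$. For $1\le t\le\sqrt K$, let $F_t$ put mass $1-1/e$ at $t$ and the rest at $\infty$. Its work is $w\le2t$, so $wL(w)\le4tL(t)$. Put $k(t)=K/(tL(t))$. As $L(t)\le t$, we have $k(t)\in[1,K]$. Also $hk(t)\,wL(w)\le s$. By Jensen's inequality and the assumption,
\[
   e^{-\EE[n(t)]}\le\EE\bigl[e^{-n(t)}\bigr]=\PP_{F_t}[T>s]\le e^{-k(t)}.
\]
Thus $\EE[n(t)]\ge k(t)$. Since $\int_0^\infty n(t)\dd t=\sum_i\lambda_i(s)\le s$, it follows that
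\[
   4hK\ge k(1)+\int_1^{\sqrt K}k(t)\dd t=K L_2(\sqrt K)\ge\frac{KL_2(K)}2 .
\]
The last step uses $L_2(K)\le L_2(\sqrt K)+\ln2$.
\end{proof}

To restate this in terms of $\Opt$, note that $wL(w)\le4\,\Opt\, L(\Opt)$. Taking $k=u/(224L_2(u))$ in (A) gives, for all $u$ above an absolute constant,
\[
   \PP_F\bigl[T>u\cdot\Opt\, L(\Opt)\bigr]\le\exp\Bigl(-\frac{u}{224\,L_2(u)}\Bigr).
\]
If some strategy had an exponent $\omega(u/\log\log u)$ here, uniformly in $F$, it would satisfy the assumption of (B) with $h=o(L_2(K))$ as $K\to\infty$. So no such strategy exists.

\subsection{Overhead as a function of the profile}

For an \emph{overhead} $\psi:\NN^2\to[1,\infty)$, consider the following bound on the family of all distributions:
\[
   B_\psi(F)=\min\{2^{a+b}\psi(a,b):F(2^a)\ge2^{-b}\}.
\]
Let
\[
   I_V=\{(a,b)\in\NN^2:2^{a+b}\psi(a,b)\le V\}
   \qquad\text{and}\qquad
   S(\psi)=\sup_{V>0}\frac1V\sum_{(a,b)\in I_V}2^{a+b}.
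\]
The lower bound below uses distributions with a single finite value, as does the lower bound of \cite{LSZ93}.

\begin{theorem}\label{thm:kraft}
For every $\psi$, we have $S(\psi)/4\le\kappa(B_\psi)\le S(\psi)$. In particular, $B_\psi$ is attainable if and only if $S(\psi)<\infty$.
\end{theorem}
\begin{proof}
For $(a,b)\in I_V$, take the front equal to $2^b$ on $(0,2^a]$ and zero beyond. It has area $2^{a+b}$, and the sum of these fronts covers $\{F:B_\psi(F)\le V\}$.

Conversely, let $N$ cover this class. For $(a,b)\in I_V$, the class contains the distribution with mass $2^{-b}$ at $2^a$ and the rest at $\infty$. Hence $N(2^a)\ge2^b$, and the rectangle $(2^{a-1},2^a]\times(2^{b-1},2^b]$ lies under the graph of $N$. These rectangles are disjoint, and have areas $2^{a+b}/4$. Now apply Lemma~\ref{lem:dual} and Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:kraft}
Let $\varphi:\NN\to[1,\infty)$, and let $\Sigma=\sum_{i\ge0}1/\varphi(i)$.
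\begin{enumerate}[label=(\Alph*)]
\item Each of the overheads $\varphi(a)$ and $\varphi(b)$ is attainable if and only if $\Sigma<\infty$. In particular, $1+\min(a,b)$ is not attainable.
\item If $\Sigma<\infty$, then for every $g:\NN\to\mathbb{Z}$ the overhead $\varphi(|a-g(a+b)|)$ is attainable.
\end{enumerate}
\end{corollary}
\begin{proof}
(A) By symmetry, consider $\psi=\varphi(a)$. For fixed $a$, the terms $2^{a+b}$ with $(a,b)\in I_V$ sum to at most $2V/\varphi(a)$. Once $V\ge2^a\varphi(a)$, they sum to at least $V/(2\varphi(a))$. So $\Sigma/2\le S(\psi)\le2\Sigma$.

(B) The pairs with a fixed value $d=a-g(a+b)$ have distinct sums $a+b$. Their terms are distinct powers of two, each at most $V/\varphi(|d|)$. Summing over $d\in\mathbb{Z}$ gives $S(\psi)\le4\Sigma$.
\end{proof}

The ``if'' direction of (A) is due to Scaman \cite{Sca23}. For an instance of (B), take $g(n)=\lfloor n/2\rfloor$. The overhead is then constant on the diagonal $a=b$, where \eqref{eq:scaman} is $\Theta(a+b)$.

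\subsection{Log-normal running times}

Call $F$ \emph{log-normal} if it is the distribution of $\max(1,e^{m+\sigma Z})$, where $Z$ is standard normal, $m\in\mathbb{R}$ and $\sigma>0$. Such distributions are used to model the running times of local search solvers for satisfiability \cite{LN19,WL21}.

The saving here has a simple source. Suppose the best \TTL{} is larger than $1$ and succeeds with probability $e^{-b}$. Then a whole interval of \TTL{}s, of length about $\sqrt b$ on the logarithmic scale, is nearly as good. The corresponding part of the hyperbola can therefore be lowered by a factor of about $\sqrt b$. In the other direction, there is room for about $\sqrt{\log\Opt}$ nearly disjoint intervals of this kind, and we mix the corresponding distributions.

\begin{theorem}[Proof in Appendix~\ref{app:lognormal}]\label{thm:lognormal}
\leavevmode
\begin{enumerate}[label=(\Alph*)]
\item On the log-normal family, the bound $B=w\sqrt{L(w)}$ has $\kappa(B)\le14$. An explicit deterministic \TTL{} sequence has $\EE_F[T]\le280\,w\sqrt{L(w)}$ for every log-normal $F$, where $w=w(F)$.
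\item For every $\ell\ge e^5$ and every strategy, some log-normal $F$ with $\ell/e^2\le w(F)\le\ell$ has
\[
   \EE_F[T]\ge\frac\ell{76}\Bigl\lfloor\sqrt{(\ln\ell)/5}\Bigr\rfloor .
\]
\end{enumerate}
\end{theorem}

\subsection{One sequence for all three guarantees}

\begin{corollary}
Up to constant factors in time, a single explicit deterministic \TTL{} sequence has the tail of Theorem~\ref{thm:tail}(A) and the overhead \eqref{eq:scaman} on all distributions, and the expected time of Theorem~\ref{thm:lognormal}(A) on log-normal distributions.
\end{corollary}
\begin{proof}
Adding covering fronts shows that $\kappa(\Dl_1\cup\Dl_2)\le\kappa(\Dl_1)+\kappa(\Dl_2)$. The deadlines of the two theorems have finite $\kappa$. So do the three overheads whose minimum is \eqref{eq:scaman}. Two of them are handled by Corollary~\ref{cor:kraft}(A). For the third, $S(1+a+b)\le2$, since the pairs with $a+b=n$ contribute $(n+1)2^n$, and do so only when this is at most $V$. Apply Theorem~\ref{thm:deadlines}(B) to the union of these five sets of deadlines.
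\end{proof}

\section{Conclusions}

Up to constant factors, a guarantee for an unknown distribution is attainable exactly when it is attainable for the corresponding known mixtures. Proving an upper bound thus amounts to drawing a front, and proving a lower bound amounts to choosing a mixture. We did not optimize any constants other than those of Theorem~\ref{thm:main}. In particular, we do not know the best replacement for the factor $4$ when the \TTL{} sequence must be deterministic. Our results place it between $4$ and $20$.

\appendix

\section{Proofs}

\subsection{The constants in Theorem~\ref{thm:main} are sharp}\label{app:sharp}

\paragraph{The constant $1/2$.}
Let the family consist of the uniform distribution on $\{1,\ldots,n\}$, and let $B=n$. The work is $n$, so $\kappa(B)=1$. Running one copy to completion shows that $\rho(B)\le(n+1)/(2n)$.

\paragraph{The constant $4$.}
Fix $q>1$, $\eps\in(0,1)$ and an integer $n\ge2$. For $j=0,\ldots,n$, let $t_j=\eps^{-j}$ and $v_j=Dq^j$, where $D$ is so large that $\sum_jt_j/v_j\le\eps$. For $i=0,\ldots,n$, let $F_i$ put mass $t_j/v_j$ at $t_j$ for each $j\ge i$, and the rest at $\infty$. Set $B(F_i)=v_i$.

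A mixture $G$ of $F_0,\ldots,F_j$ has $G(t_j)\ge t_j/v_j$, and so $w(G)\le v_j$. Thus $\kappa(B)\le1$. We bound the average of $\EE_{F_i}[T]/v_i$ from below. By conditioning on the coins, it suffices to do this for deterministic strategies.

Record an \emph{event} $(r,j)$ whenever the time received by a copy first reaches $t_j$, where $r$ is the time at which this happens. Since $t_0+\cdots+t_j\le t_j/(1-\eps)$, we have
\begin{equation}\label{eq:events}
   \sum_{(r,j):\,r\le s}t_j\le\frac s{1-\eps}\qquad\text{for all }s\ge 0.
\end{equation}
For $x\in[0,\eps]$ we have $1-x\ge e^{-x/(1-\eps)}$. So \eqref{eq:survive} gives
\[
   \PP_{F_i}[T>s]\ge e^{-\Lambda_i(s)},
   \qquad\text{where}\qquad
   \Lambda_i(s)=\frac1{1-\eps}\sum_{(r,j):\,r\le s,\ j\ge i}\frac{t_j}{v_j}.
\]

We linearize the exponential around the behavior of the drifting search. Let $h(x)=2\max(0,\ln(x/2))$. Direct integration shows that
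\[
   c_n=\int_0^ne^{-h(x)}(1+h(x))\dd x\longrightarrow8\qquad\text{as }n\to\infty.
\]
Also, $Q(y)=\int_y^\infty e^{-h(x)}\dd x$ equals $4-y$ for $0\le y\le2$, and $4/y$ for $y\ge2$. In particular, $Q(y)\le4/\max(1,y)$. By convexity, $e^{-\Lambda}\ge e^{-h}(1+h-\Lambda)$. Writing $R=nv_n$, we get
\[
   \frac{\EE_{F_i}[T]}{v_i}
   \ge\int_0^ne^{-\Lambda_i(xv_i)}\dd x
   \ge c_n-\frac1{1-\eps}\sum_{(r,j):\,r\le R,\ j\ge i}\frac{t_j}{v_j}\,Q\Bigl(\frac r{v_i}\Bigr).
\]
We sum this over $i$. For a fixed event $(r,j)$,
\[
   \sum_{i\le j}\frac1{v_j}Q\Bigl(\frac r{v_i}\Bigr)
   \le\sum_{i\le j}\frac{4v_i}{v_j\max(D,r)}
   \le\frac{4q}{q-1}\cdot\frac1{\max(D,r)}.
\]
The function $1/\max(D,r)$ is nonincreasing in $r$. So \eqref{eq:events} and integration by parts give
\[
   \sum_{(r,j):\,r\le R}\frac{t_j}{\max(D,r)}
   \le\frac1{1-\eps}\int_0^R\frac{\mathrm{d}r}{\max(D,r)}
   =\frac{1+\ln n+n\ln q}{1-\eps}.
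\]
Combining the last three displays,
\[
   \rho(B)\ge c_n-\frac{4q}{(q-1)(1-\eps)^2}\cdot\frac{1+\ln n+n\ln q}{n+1}.
\]
Let $n\to\infty$, then $\eps\to0$, and then $q\to1$. The right side tends to $8-4=4$. \qed

\subsection{Proof of Theorem~\ref{thm:lognormal}}\label{app:lognormal}

Let $\Phi$ be the standard normal distribution function, and let $H=\Phi'/\Phi$. The formulas for the moments of a truncated normal are
\[
   H(z)=-\EE[Z\mid Z\le z]
   \qquad\text{and}\qquad
   H'(z)=-H(z)(z+H(z))=\operatorname{Var}(Z\mid Z\le z)-1.
\]
They show that $H(z)\ge-z$ and $-1\le H'\le0$. Since $H>0$ and $H(0)<1$, it follows that
\begin{equation}\label{eq:H}
   \max(-z,0)\le H(z)\le\max(-z,0)+1 .
\end{equation}
Integrating over $[-y,0]$ gives, for $y\ge0$,
\begin{equation}\label{eq:Phi}
   y^2/2\le-\ln\Phi(-y)\le\ln2+y+y^2/2 .
\end{equation}
For a log-normal $F$ and $x\ge0$, put
\[
   f(x)=\ln\frac{F(e^x)}{e^x}=\ln\Phi\Bigl(\frac{x-m}\sigma\Bigr)-x .
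\]
The maximum of $f$ is $-\ln w(F)$, and $f''\ge-1/\sigma^2$.

\paragraph{(A) The front.}
Fix $\ell\ge1$, and let
\[
   N(t)=\frac{7\ell}{t\sqrt{L(\ell/t)}}\qquad\text{for }1\le t\le\ell,
\]
with $N(t)=0$ for $t>\ell$. On $(1,\ell)$ we have
\begin{equation}\label{eq:density}
   -N'(t)=\frac{N(t)}t\Bigl(1-\frac1{2L(\ell/t)}\Bigr)\ge\frac{7\ell}{2t^2\sqrt{L(\ell/t)}},
\end{equation}
so $N$ is a front. Let $\mu$ be its measure, plus an atom of mass $\ell$ at $1$. The area of $\mu$ is
\[
   \ell+\frac{7\ell}{\sqrt{L(\ell)}}+14\ell\bigl(\sqrt{L(\ell)}-1\bigr)\le14\ell\sqrt{L(\ell)}.
\]
We claim that $\mu$ covers every log-normal $F$ with $w=w(F)\le\ell$. Let $x_*$ maximize $f$, and put $b=-\ln F(e^{x_*})$. Then $x_*+b=\ln w\le\ln\ell$. For $x_*\le x\le\ln\ell$,
\begin{equation}\label{eq:root}
   \sqrt{L(\ell e^{-x})}\le\sqrt{1+b+\ln(\ell/w)}\le\frac\ell w\sqrt{1+b}.
\end{equation}
If $x_*=0$, then $F(1)=1/w$, and the atom covers $F$. If $b\le3$, then \eqref{eq:root} gives $N(e^{x_*})F(e^{x_*})\ge7/\sqrt{1+b}\ge1$.

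It remains to treat $x_*>0$ and $b>3$. Here $z_*=(x_*-m)/\sigma$ is negative, and $f'(x_*)=0$ says that $\sigma=H(z_*)\ge|z_*|$. By \eqref{eq:Phi}, $b\le\ln2+\sigma+\sigma^2/2$. This forces $\sigma>1$, and therefore $1+b\le4\sigma^2$. So $\delta=\sqrt{1+b}/2$ is at most $\min(\sigma,b)$. The interval $[x_*,x_*+\delta]$ lies in $[0,\ln\ell]$, and Taylor's theorem gives $f\ge-\ln w-1/2$ on it. Substituting $t=e^x$, and using \eqref{eq:density} and \eqref{eq:root},
\[
   \int F\dd\mu
   \ge\int_{x_*}^{x_*+\delta}\frac{7\ell\,e^{f(x)}}{2\sqrt{L(\ell e^{-x})}}\dd x
   \ge\frac{7\delta\,e^{-1/2}}{2\sqrt{1+b}}
   =\frac7{4\sqrt e}>1 .
\]
This proves the claim.

For $V\ge1$, the class $\{F:B(F)\le V\}$ consists of the log-normal distributions with $w\le\ell$, where $\ell\sqrt{L(\ell)}=V$. For $V<1$ it is empty. Hence $\kappa(B)\le14$, and Theorem~\ref{thm:deadlines}(B) gives the sequence.

\paragraph{(B) The mixture.}
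Let $n=\ln\ell$ and $d=\lfloor\sqrt{n/5}\rfloor\ge1$. For $\sigma\in\{d+1,\ldots,2d\}$, put $x_\sigma=n+\ln\Phi(-\sigma)$. By \eqref{eq:Phi}, $x_\sigma\ge n-5d^2\ge0$. Let $F_\sigma$ be log-normal with parameters $m=x_\sigma+\sigma^2$ and $\sigma$, and let $f_\sigma$ be its function $f$. Then $f_\sigma(x_\sigma)=-n$, so $w(F_\sigma)\le\ell$.

In the variable $u=(x-x_\sigma)/\sigma$, the derivative of $f_\sigma$ is $H(u-\sigma)-\sigma$. By \eqref{eq:H}, it is at least $|u|$ for $u\le0$. Since $\sigma\ge2$, it is at most $1-\min(u,2)$ for $u\ge0$. Hence $f_\sigma+n$ is at most $-u^2/2$ for $u\le0$, at most $u-u^2/2$ for $0\le u\le2$, and at most $2-u$ for $u\ge2$. Each of these is at most $2-|u|$. Therefore
\begin{equation}\label{eq:bump}
   \frac{F_\sigma(e^x)}{e^x}\le\frac{e^2}\ell\exp\Bigl(-\frac{|x-x_\sigma|}{2d}\Bigr)\qquad\text{for all }x\ge0.
\end{equation}
In particular, $w(F_\sigma)\ge\ell/e^2$.

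The centers are well separated, as $x_\sigma-x_{\sigma+1}=\int_{-\sigma-1}^{-\sigma}H(z)\dd z\ge d$. So the uniform mixture $G$ of the $d$ distributions $F_\sigma$ satisfies, for all $t\ge1$,
\[
   \frac{G(t)}t\le\frac{e^2}{d\ell}\cdot2\sum_{j\ge0}e^{-j/2}\le\frac{38}{d\ell}.
\]
Thus $w(G)\ge d\ell/38$. By Lemma~\ref{lem:lower}, every strategy has $\EE_{F_\sigma}[T]\ge d\ell/76$ for some $\sigma$. \qed

\begin{remark}
The same distributions justify the comparison with \eqref{eq:scaman} in the introduction. Take $\sigma=2d$ and let $\ell\to\infty$. By \eqref{eq:Phi}, $x_\sigma=(3/5+o(1))n$. If $|x-x_\sigma|\le n/4$, then both $x$ and $-\ln F_\sigma(e^x)\ge n-x-2$ are $\Omega(n)$, so the overhead \eqref{eq:scaman} for the \TTL{} $e^x$ is $\Omega(n)$. For all other $x$, \eqref{eq:bump} gives $e^x/F_\sigma(e^x)\ge\ell e^{\Omega(\sqrt n)}$. So the bound given by \eqref{eq:scaman} is $\Omega(\ell\log\ell)$ on $F_\sigma$.
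\end{remark}

\end{document}
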